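# THE BEST DIMENSION-FREE RATE OF DAMPED JACOBIAN SMOOTHING METHODS FOR MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobian smoothing method of Kanzow and Pieper combines mixed Newton steps and gradient steps for the Fischer-Burmeister equation. We determine how much can be gained from better rules for its smoothing parameter, its stepsize in $[0,1]$ and its choice between the two steps. We consider monotone problems of arbitrary dimension, with normalized bounds on the Jacobian, on its Lipschitz constant and on the initial distance to a solution. For each $N$, we construct such a problem with $N+3$ variables on which the residual is at least $1/(40\sqrt N)$ during the first $N$ iterations, whatever choices are made. No descent condition is imposed, and the damped semismooth Newton method is included. The same bound holds for linear problems of much larger dimension. The order $N^{-1/2}$ is attained by keeping a sufficiently large smoothing parameter constant, whereas the original rules have no uniform rate on this class.

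**Key Words:** Monotone complementarity problem, Jacobian smoothing method, semismooth Newton method, lower complexity bound, global convergence.

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

For $\mu\ge0$, let

$$\varphi_\mu(a,b):=\sqrt{a^2+b^2+2\mu}-a-b,\qquad \Phi_\mu(x):=\big(\varphi_\mu(x_i,F_i(x))\big)_{i=1}^n .$$

Then $\varphi:=\varphi_0$ is the Fischer-Burmeister function, and the solutions of NCP($F$) are the zeros of $\Phi:=\Phi_0$. We call $\|\Phi(x)\|$ the *residual* and put $\Psi:=\frac12\|\Phi\|^2$. Three lines of research form the background of this paper.

*Jacobian Smoothing Methods:* Chen, Qi and Sun [4] proposed to compute a search direction from the mixed Newton equation

$$\Phi_{\mu_k}'(x^k)d=-\Phi(x^k).\tag{1}$$

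Kanzow and Pieper [11] added steps along $-\nabla\Psi(x^k)$, as in the semismooth Newton method of De Luca, Facchinei and Kanzow [6]. They proved that accumulation points are stationary for $\Psi$, and that convergence to an R-regular solution is quadratic if $F'$ is locally Lipschitzian. Their algorithm contains an updating rule for $\mu_k$, a test for switching to the gradient, and two line searches. In [11, Section 7], they suggest that the stepsize rule might be improved, and they attribute the reliability of the method to a regularizing effect of $\mu_k$. No global rate is given.

*Upper Complexity Bounds:* Ueda and Yamashita [15] bound the number of Levenberg-Marquardt iterations needed for approximate stationarity. Dai, Diao, Liu and Zhang [5] prove a polynomial bound for a path-following smoothing method in symmetric cone programming; unlike (1), that method also smooths the right-hand side. For monotone Lipschitzian problems, the anchored projection method of Cai, Oikonomou and Zheng [3] has a residual of order $1/N$ after $N$ iterations, independently of the dimension.

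*Lower Complexity Bounds:* The order $N^{-1/2}$ is exact for the proximal point method, see Gu and Yang [8], and for the extragradient method, see Golowich et al. [7]. The hard examples there are rotations, which present no difficulty to Newton's method. Lower bounds for general methods with derivative information are also known, see, e.g., Jiang and Yoon [10]. In view of [3], however, no such bound can exceed the order $1/N$ on the class studied here.

We ask what the two search directions of [11] can achieve if all rules for using them are left open. In each iteration, we allow either direction, any $\mu_k\ge0$ and any stepsize $t_k\in[0,1]$. These choices may depend on the entire problem and on its solution, and no merit function has to decrease.

Consider monotone problems with $\|F'\|\le2$, with a 1-Lipschitzian Jacobian, and with a solution within distance 1 of the starting point. Let $E(N)$ be the supremum, over all these problems in all dimensions, of the best residual obtainable within $N$ iterations. We prove that

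$$\frac1{40\sqrt N}\ \le\ E(N)\ \le\ \frac{61}{\sqrt N}.\tag{2}$$

Hence every parameter rule needs on the order of $\epsilon^{-2}$ iterations to reach the residual $\epsilon$ in the worst case. The method of [3] needs only $O(\epsilon^{-1})$ iterations and uses no Jacobians.

The lower bound is our main result. Its proof joins two independent subproblems which share only the parameters $\mu_k$ and $t_k$. The first is a slow rotation, on which progress requires a step with $\mu_k$ not too large and $t_k$ not too small. On the second, a single step of this kind produces a large residual which cannot be removed in the remaining iterations. We give a nonlinear example with $N+3$ variables and a starting point of polynomially large norm. We also give a linear example with $\|x^0\|\le2$ whose dimension and constant term are very large.

The upper bound in (2) is attained with constant $\mu_k$ and $t_k$. It rests on the fact that, for monotone $F$ and each fixed $\mu>0$, the direction (1) decreases a certain Bregman distance to every solution wherever $\Phi_\mu>0$. In this setting the smoothing parameter need not tend to zero.

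Section 2 fixes the class of methods and collects some estimates. The lower bound is proved for nonlinear problems in Section 3 and for linear problems in Section 4. Section 5 introduces the method with constant parameters, Section 6 analyzes it, and Section 7 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the vector of ones, and $a_+:=\max\{a,0\}$. Positive definite matrices need not be symmetric. The letter $N$ always denotes a positive integer.

## 2 Preliminaries

For $x\in\mathbb R^n$ and $\mu\ge0$, we write

$$r_i:=\sqrt{x_i^2+F_i(x)^2},\qquad \varrho_i:=\sqrt{r_i^2+2\mu},\qquad A_i:=1-\frac{x_i}{\varrho_i},\qquad B_i:=1-\frac{F_i(x)}{\varrho_i}.$$

If $\varrho_i=0$, then $(1-A_i,1-B_i)$ may be any vector of norm at most one. With $A:=\operatorname{diag}(A_i)$ and $B:=\operatorname{diag}(B_i)$, let

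$$V:=A+BF'(x).$$

For $\mu>0$, we have $V=-\Phi_\mu'(x)$. For $\mu=0$, the matrices $-V$ include all elements of the C-subdifferential $\partial_C\Phi(x)$, and $-\nabla\Psi(x)=V^T\Phi(x)$; see [11, Propositions 2.1 and 2.5].

**Definition 2.1.** *A sequence $x^{k+1}=x^k+t_kd^k$ with $t_k\in[0,1]$ is* admissible *if each step is*

- *a* Newton step*: $Vd^k=\Phi(x^k)$, where $V$ is formed at $x^k$ with some $\mu_k\ge0$, or*
- *a* gradient step*: $d^k=-\nabla\Psi(x^k)$.*

*A Newton step is called* $(\nu,\tau)$-bold *if $\mu_k\le\nu$ and $t_k\ge\tau$.*

Algorithm 4.1 of [11] generates admissible sequences. So do its nonmonotone implementation in [11, Section 7] and the semismooth method of [6].

**Definition 2.2.** *For $L\ge0$, the class $\mathcal M(L)$ consists of all pairs $(F,x^0)$, in any dimension, such that $F$ is monotone,*

$$\|F'(x)\|\le2,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|\qquad\text{for all }x,y,$$

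*and NCP($F$) has a solution $x^*$ with $\|x^0-x^*\|\le1$.*

The following estimates will be used repeatedly.

**Lemma 2.3.**

*(a) $\frac12|\min\{a,b\}|\le|\varphi(a,b)|\le4|\min\{a,b\}|$ for all $a,b\in\mathbb R$.*

*(b) $0\le A_i,B_i\le2$ and $A_i+B_i\ge\frac12$. If $\|F'\|\le2$ everywhere, then $\|V\|\le6$ and $\Phi$ is 6-Lipschitzian.*

*(c) If $x_i>0$, then*

$$0\le\Phi_i(x)+F_i(x)\le\frac{F_i(x)^2}{2x_i},\qquad A_i\le\frac{F_i(x)^2+2\mu}{2x_i^2}.$$

*If $F_i(x)>0$, then $B_i\le(x_i^2+2\mu)/(2F_i(x)^2)$.*

*(d) If $M$ is positive definite, then $A+BM$ is nonsingular for all diagonal matrices $A,B$ satisfying the inequalities in (b). If $F$ is monotone and $\mu>0$, then $V$ is nonsingular.*

**Proof.** Part (a) holds with the constants $2-\sqrt2$ and $2+\sqrt2$, see Tseng [14]. The inequalities in (b) follow from $\|(1-A_i,1-B_i)\|\le1$. They show that $\Phi_\mu$ is 6-Lipschitzian for $\mu>0$, and we let $\mu\downarrow0$. Part (c) follows from

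$$r_i-x_i=\frac{F_i(x)^2}{r_i+x_i},\qquad A_i=\frac{F_i(x)^2+2\mu}{\varrho_i(\varrho_i+x_i)}$$

and symmetry. For (d), note that $(A+BM)d=0$ implies $d_i(Md)_i\le0$ for all $i$. If $A_i,B_i>0$, as is the case for $\mu>0$, the inequality is strict whenever $d_i\ne0$. Summation over $i$ gives both claims. $\square$

Our examples are assembled with two operations, whose properties are immediate from the definitions.

**Lemma 2.4.**

*(a) Let $F$ be a direct sum of mappings acting on separate blocks of variables. Then each block of an admissible sequence is admissible for its own mapping, with the same types of steps and the same $\mu_k,t_k$. The squared residuals of the blocks add up to the squared residual of $F$.*

*(b) Let $c>0$. A sequence $\{x^k\}$ is admissible for $F$ with parameters $\mu_k,t_k$ if and only if $\{cx^k\}$ is admissible for $x\mapsto cF(x/c)$ with parameters $c^2\mu_k,t_k$. This* scaling by $c$ *multiplies distances and residuals by $c$ and preserves bounds on $\|F'\|$.*

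## 3 Lower Bound for Nonlinear Problems

We begin with the subproblem that calls for a bold step. Let

$$\omega:=\frac1{10\sqrt N},\qquad R(z):=\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}(z-z^*),\qquad z^*:=\begin{pmatrix}4\\4\end{pmatrix},\qquad z^0:=\begin{pmatrix}4\\6\end{pmatrix}.$$

The mapping $R$ is monotone, and $z^*$ is the only solution of NCP($R$). Indeed, $R_1(z)\ge0$ gives $z_2>0$, and complementarity then yields first $z_1=4$ and then $z_2=4$.

**Lemma 3.1.** *Let $\{z^k\}$ be admissible for $R$, and let $k\le N$. If none of the first $k$ steps is $(25/\omega^2,\omega^3)$-bold, then $\|\Phi(z^k)\|\ge\omega$.*

**Proof.** Let $w:=z-z^*$ satisfy $1\le\|w\|\le3$. Then $1\le z_i\le7$ and $\|R(z)\|=\omega\|w\|\le0.3$. Hence $0\le A_i\le1$ and $0.7\le B_i\le1.3$. Lemma 2.3 (c) gives $\|\Phi(z)+R(z)\|\le\frac12\|R(z)\|^2$, so that

$$\|\Phi(z)+R(z)\|\le4.5\,\omega^2,\qquad 0.85\,\omega\|w\|\le\|\Phi(z)\|\le3.45\,\omega.\tag{3}$$

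We show that a step from $z$ which is not bold changes $\|w\|$ by at most $20\omega^2$.

*Case 1: Gradient step.* Here $\|A\|\le4.5\omega^2$ by Lemma 2.3 (c). Thus $\|V\|\le1.75\omega$ and $\|d\|\le7\omega^2$.

*Case 2: Newton step with $t<\omega^3$.* We have $\|V\|\le1.13$ and $\det V=A_1A_2+\omega^2B_1B_2\ge0.49\omega^2$. Since $\|V^{-1}\|=\|V\|/\det V$ in dimension two, we get $\|d\|\le8/\omega$ and $\|td\|\le8\omega^2$.

*Case 3: Newton step with $\mu>25/\omega^2$.* Now $\varrho_i\ge7/\omega$, so $\|A-I\|\le\omega$ and $\|V-I\|\le2.3\omega\le0.23$. Therefore $\|d\|\le4.5\omega$ and

$$\|d+R(z)\|\le\|V-I\|\,\|d\|+\|\Phi(z)+R(z)\|\le15\omega^2 .$$

Since $R(z)$ is orthogonal to $w$, we also have $0\le\|w-tR(z)\|-\|w\|\le1.5\omega^2$.

This proves the claim in all cases. As $20\omega^2=1/(5N)$, induction yields $1.8\le\|z^k-z^*\|\le2.2$, and the assertion follows from (3). $\square$

We next construct a subproblem on which a bold step does lasting damage. Given $\nu>0$ and $\tau,L\in(0,1]$, put

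$$p:=N+1,\quad Y:=\frac{2^{11}p^6}{\tau^2L},\quad S:=4pY,\quad\kappa:=\frac1{8p^3S^2},\quad H:=\max\Big\{\frac{24S^2}{\kappa^2},\sqrt{\frac\nu\kappa}\Big\}.\tag{4}$$

Let $q$ be the odd function with $q'(v)=\min\{|v|,S\}/(4S)$, so that $q(v)=v|v|/(8S)$ for $|v|\le S$. Define $P\in\mathbb R^{p\times p}$ by $(Ps)_i:=s_i-s_{i+1}$, where $s_{p+1}:=0$. With $q$ applied componentwise, let

$$g(s):=P^Tq(Ps)+\kappa(s-Ye_1),\qquad G(y):=g(y-H\mathbf 1),\qquad y^0:=H\mathbf 1 .$$

One may think of a chain of nonlinear springs which is anchored at its far end and pulled by a tiny force at its near end. Cubic chains of this type, along which a second-order method advances by one link per iteration, were used by Arjevani, Shamir and Shiff [1]; see [12] for a related effect in active set methods. We use the chain for a different purpose. Until the anchor is reached, all steps move $\mathbf 1^Ts$ towards the large value $Y$, up to small errors, although the solution is close to $s=0$.

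**Lemma 3.2.** *The mapping $G$ is strongly monotone, $\|G'\|\le2$, and $G'$ is $L$-Lipschitzian. The solution $y^*$ of NCP($G$) is positive and satisfies $\|y^0-y^*\|\le\frac12$.*

**Proof.** We have $g'(s)=P^T\operatorname{diag}(q'(Ps))P+\kappa I$ and $\|P\|\le2$. Hence the eigenvalues of this symmetric matrix lie in $[\kappa,1+\kappa]$, and $g'$ has the Lipschitz constant $2/S\le L$.

Let $s^*$ be the unique zero of $g$, and let $v:=Ps^*$. Then $|s_i^*|\le p\|v\|_\infty$, and $(s^*)^Tg(s^*)=0$ gives

$$q(\|v\|_\infty)\|v\|_\infty\le\kappa Ys_1^*\le\kappa pY\|v\|_\infty .$$

Thus $q(\|v\|_\infty)\le\kappa S/4=q(\sqrt{2\kappa}\,S)$. It follows that $\|s^*\|\le p^{3/2}\sqrt{2\kappa}\,S=\frac12$. The positive vector $y^*:=H\mathbf 1+s^*$ therefore solves NCP($G$). $\square$

Because $H$ is large, both search directions are close to simple model directions.

**Lemma 3.3.** *Let $y=H\mathbf 1+s$ with $\|s\|\le S/2$. For a Newton step from $y$ with parameter $\mu$, put*

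$$\Delta:=1-\frac H{\sqrt{H^2+2\mu}},\qquad T:=(g'(s)+\Delta I)^{-1}.$$

*For a gradient step, put $T:=g'(s)$. In both cases, the direction $d$ satisfies $\|d+Tg(s)\|\le1$. Moreover, $\|\Phi(y)+g(s)\|\le1$.*

**Proof.** For a gradient step, let $\mu=\Delta=0$. Put $\eta:=3S/H$. We have $\|g(s)\|\le\kappa Y+(1+\kappa)S/2\le S$ and $y_i\ge H/2$. Hence Lemma 2.3 (c) gives

$$\|\Phi(y)+g(s)\|\le S^2/H\le\eta S\le1 .$$

Next, $(A_i,B_i)=-\nabla\varphi_\mu(H+s_i,g_i(s))$ and $(\Delta,1)=-\nabla\varphi_\mu(H,0)$. Since

$$\|\nabla^2\varphi_\mu(a,b)\|\le(a^2+b^2+2\mu)^{-1/2},\tag{5}$$

we obtain $|A_i-\Delta|\le\eta$ and $|B_i-1|\le\eta$. Thus $C:=V-g'(s)-\Delta I$ satisfies $\|C\|\le3\eta\le\kappa/2$, and so $\|V^{-1}\|\le2/\kappa$.

Let $\bar d:=-Tg(s)$. For a Newton step, we have $\|\bar d\|\le S/\kappa$ and $V(d-\bar d)=\Phi(y)+g(s)-C\bar d$. Therefore

$$\|d-\bar d\|\le\frac2\kappa\Big(\eta S+\frac{3\eta S}\kappa\Big)\le\frac{24S^2}{H\kappa^2}\le1 .$$

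For a gradient step, $d-\bar d=C^T\Phi(y)+g'(s)(\Phi(y)+g(s))$ has norm at most $8\eta S\le1$. $\square$

**Proposition 3.4.** *Let $\{y^k\}$ be admissible for $G$, and let $k\le N$. If at least one of the first $k$ steps is $(\nu,\tau)$-bold, then $\|\Phi(y^k)\|\ge1$.*

**Proof.** Write $y^j=H\mathbf 1+s^j$. For $\|s\|\le S/2$ and $v:=Ps$, we have $|v_i|\le S$, and hence

$$g(s)=(W+\kappa I)s-\kappa Ye_1,\qquad g'(s)=2W+\kappa I,\qquad W:=P^T\operatorname{diag}\Big(\frac{|v_i|}{8S}\Big)P .\tag{6}$$

The eigenvalues of $W$ lie in $[0,\frac12]$. We proceed in four steps.

(a) *We have $\|s^j\|\le2jY\le S/2$ for $j\le N$.* By (6),

$$s-tTg(s)=\big(I-tT(W+\kappa I)\big)s+t\kappa YTe_1 .$$

The matrix $T$ is a function of $W$, and $\|T\|\le1/\kappa$. If $\lambda$ is an eigenvalue of $W$, the corresponding eigenvalue of the symmetric matrix $T(W+\kappa I)$ is

$$\frac{\lambda+\kappa}{2\lambda+\kappa+\Delta}\qquad\text{or}\qquad(2\lambda+\kappa)(\lambda+\kappa).$$

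Both numbers lie in $[0,1]$. By Lemma 3.3, a step therefore increases $\|s\|$ by at most $Y+1\le2Y$.

(b) *We have $s_i^j=0$ for $i>j$ and $j\le N$.* This holds for $j=0$. Suppose it holds for some $j<N$. Then $v_i=0$ for $i>j$, so $W$ vanishes outside its leading block of order $j+1$, and $V$ is block diagonal. For $i>j+1$, we have $g_i(s^j)=0$ and $\Phi_i(y^j)=\varphi(H,0)=0$. Hence these components of both $V^{-1}\Phi(y^j)$ and $V^T\Phi(y^j)$ vanish.

(c) *The sums $\sigma_j:=\mathbf 1^Ts^j$ satisfy $\sigma_k\ge\tau Y/4$.* By (b), $v_p=s_p^j=0$ for $j\le N$. Since $P\mathbf 1=e_p$, this gives $W\mathbf 1=0$. From (6) and Lemma 3.3, we get

$$|\sigma_{j+1}-\sigma_j-\vartheta_j(Y-\sigma_j)|\le\sqrt p ,$$

where $\vartheta_j=t_j\kappa/(\kappa+\Delta)$ for a Newton step and $\vartheta_j=t_j\kappa^2$ for a gradient step. In either case, $\vartheta_j\in[0,1]$. In a bold step, $\Delta\le\mu_j/H^2\le\kappa$, so $\vartheta_j\ge\tau/2$. Since $\sigma_0=0$, we conclude that

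$$\sigma_k\ge Y\Big(1-\prod_{j<k}(1-\vartheta_j)\Big)-k\sqrt p\ \ge\ \frac{\tau Y}2-p^2\ \ge\ \frac{\tau Y}4 .$$

(d) Let $v:=Ps^k$. As $\sigma_k=\sum_i i\,v_i$, there is an index $l$ with $v_l\ge\tau Y/(4p^2)$. For this index, $q(v_l)\ge\tau^2Y/(512p^5)\ge4p$. The spring forces telescope, so

$$\sum_{i\le l}g_i(s^k)=q(v_l)+\kappa\Big(\sum_{i\le l}s_i^k-Y\Big)\ge4p-\kappa pS\ge3p .$$

Thus $\|g(s^k)\|\ge3$, and the last statement of Lemma 3.3 gives the assertion. $\square$

Combining the two subproblems gives our main result.

**Theorem 3.5.** *For every $N$ and every $L\in(0,1]$, there is a pair $(F,x^0)\in\mathcal M(L)$ of dimension $N+3$ such that all admissible sequences starting at $x^0$ satisfy*

$$\|\Phi(x^k)\|\ge\frac1{40\sqrt N}\qquad\text{for }k=0,\dots,N.\tag{7}$$

*The solution $x^*$ is unique and positive, and $F'(x^*)$ is nonsingular. The constants defining $F$ and $x^0$, and their reciprocals, are bounded by a polynomial in $N$ and $1/L$.*

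**Proof.** Scale $(R,z^0)$ by $\frac14$ and form the direct sum with $(G,y^0)$, where $\nu:=25/(16\omega^2)$ and $\tau:=\omega^3$. Each block starts within distance $\frac12$ of its solution. All statements other than (7) now follow from Lemma 3.2 and (4).

If one of the first $k$ steps is $(\nu,\tau)$-bold, the second block has residual at least 1 by Proposition 3.4. Otherwise, Lemmas 2.4 and 3.1 show that the first block has residual at least $\omega/4=1/(40\sqrt N)$. $\square$

In particular, the solution of this example is R-regular, so it satisfies the regularity assumption of the quadratic convergence result [11, Theorem 6.6].

## 4 Lower Bound for Linear Problems

The preceding example is nonlinear, and its starting point has a large norm. We now show that both features can be removed at the expense of the dimension.

Let $p$ be a positive integer and $m\in(0,\frac12]$. Put $\theta_i:=4^{-i}$ and $m_i:=m\theta_i$, and let $0<\varepsilon\le m_p$. For $x=(y,\lambda_0,\dots,\lambda_p)$, define the affine mapping $G$ by

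$$G_y(x):=\varepsilon(y-1)+\sum_{i=0}^pm_i\lambda_i,\qquad G_i(x):=\lambda_i-m_i(y-\theta_i)\quad(i=0,\dots,p).\tag{8}$$

Its matrix $M$ has the symmetric part $\operatorname{diag}(\varepsilon,1,\dots,1)$. Moreover, $\|M\|\le2$, $\sum_im_i\le1$, and

$$\min\{\lambda_i,G_i(x)\}=\lambda_i-m_i(y-\theta_i)_+ .\tag{9}$$

The numbers $\theta_i$ act as thresholds. A bold step will carry $y$ across many of them, and each later step can take it back across at most one. The next formula is the reason.

**Lemma 4.1.** *Let $y>0$, $|G_y(x)|\le y/2$ and $\mu\le\varepsilon^2/32$. Let $d$ be the Newton direction at $x$, and write $x+d=(\hat y,\hat\lambda)$. Then*

$$\hat y=\frac{\varepsilon+\xi+\sum_iw_i\theta_i}{\varepsilon+D+\sum_iw_i},\qquad w_i:=\frac{B_im_i^2}{A_i+B_i},\tag{10}$$

*where $|\xi|\le\varepsilon/2$ and $0\le D\le(G_y(x)^2+\varepsilon^2)/y^2$. Furthermore, $0<\hat y\le\frac32$ and $\|\hat\lambda\|\le3m$. If $y>\theta_i$, then $w_i\ge m_i^2/2$.*

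**Proof.** Since $G$ is affine,

$$A(x+d)+BG(x+d)=Ax+BG(x)+\Phi(x)=:\gamma .$$

Each component of $\gamma$ has the form $r-r^2/\varrho$, or is zero if $\varrho=0$. It therefore lies in $[0,\sqrt{2\mu}]\subseteq[0,\varepsilon/4]$. With $D:=A_y/B_y$, the rows of this system read

$$\hat\lambda_i=\frac{B_im_i(\hat y-\theta_i)+\gamma_i}{A_i+B_i},\qquad D\hat y+\varepsilon(\hat y-1)+\sum_im_i\hat\lambda_i=\frac{\gamma_y}{B_y}.$$

Eliminating $\hat\lambda$ gives (10) with

$$\xi:=\frac{\gamma_y}{B_y}-\sum_i\frac{m_i\gamma_i}{A_i+B_i}.$$

The assumption on $G_y$ implies $B_y\ge\frac12$. The bounds for $\xi$ and $D$ now follow from Lemma 2.3 (b) and (c), and the bounds for $\hat y$ follow from (10). Hence $|\hat\lambda_i|\le\frac32m_i+\frac\varepsilon2\le2m_i$, which gives $\|\hat\lambda\|\le3m$. Finally, $y>\theta_i$ implies $G_i(x)<\lambda_i$ and thus $B_i>A_i$. $\square$

**Proposition 4.2.** *For every $N$ and $\tau\in(0,1]$, there are a strongly monotone affine mapping $G$, a point $x^0$ with $\|x^0\|\le1$ and $(G,x^0)\in\mathcal M(0)$, and numbers $0<\tau'<\tau$ and $0<\nu<\nu'$ with the following property. Suppose that, among the first $k\le N$ steps of an admissible sequence,*

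*(i) at least one is $(\nu,\tau)$-bold, and*

*(ii) no Newton step has $t_j\in(\tau',\tau)$ or $\mu_j\in(\nu,\nu')$.*

*Then $\|\Phi(x^k)\|\ge1$.*

**Proof.** We use (8) with the starting point $x^0:=(\theta_p/2,0,\dots,0)$ and prove

$$\|x^0-x^*\|\le\theta_p\le\|\Phi(x^k)\|.\tag{11}$$

Scaling by $1/\theta_p$ then gives the proposition.

(a) *Choice of the constants.* Fix $j_0$ with $\theta_{j_0}<\tau/4$, and put $j_1:=j_0+N$. Choose $m$ small, depending only on $N$ and $j_0$, as required in (c). Then choose $p$ with

$$\theta_p\le\tfrac12m_{j_1}^2\theta_{j_1}.\tag{12}$$

Next choose $\varepsilon\le m_p$ small, as required here and in (b), and put $\nu:=\varepsilon^2/32$. For small $\varepsilon$, the solution is given by

$$y^*=\frac{\varepsilon+m_p^2\theta_p}{\varepsilon+m_p^2},\qquad\lambda_i^*=m_i(y^*-\theta_i)_+ .$$

It tends to $(\theta_p,0,\dots,0)$ as $\varepsilon\downarrow0$, which gives the first inequality in (11).

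By Lemma 2.3 (d) and compactness, there is a $\tau'\in(0,\tau)$ such that $\tau'\|V^{-1}\|\le1$ for all $x$ and $\mu$. Finally, choose $\nu'>\nu$ such that $\|A-I\|\le\frac16$ and $\|B-I\|\le\frac16$ whenever $\mu\ge\nu'$ and $\|x\|\le3$. In that case $\|V-I-M\|\le\frac12$, so $\|V^{-1}\|\le2$.

(b) *The first bold step.* By (ii), each earlier step is a gradient step, or has $\mu_j\ge\nu'$, or has $t_j\le\tau'$. As long as $\|x^j\|\le3$, its length is at most $6\|\Phi(x^j)\|$. Since $\|\Phi(x^0)\|\le4\varepsilon$ and $\Phi$ is 6-Lipschitzian, induction gives, for small $\varepsilon$,

$$\|\Phi(x^j)\|\le4\cdot37^j\varepsilon,\qquad\|x^j-x^0\|\le37^j\varepsilon$$

up to the point $x$ from which the first bold step is taken.

Keep $N,m,p$ fixed and let $\varepsilon$ be small. At $x$, we then have $y\ge\theta_p/4$, $G_i(x)\ge m_i\theta_p/4$, $G_y(x)=O(\varepsilon)$ and $\lambda=O(\varepsilon)$. Lemmas 4.1 and 2.3 yield $D+\sum_iw_i=O(\varepsilon^2)$, so we may assume that this sum is at most $\varepsilon$. Then (10) gives $\hat y\ge\frac14$. After the bold step, we therefore have

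$$\theta_{j_0}<\tau/4\le y\le\tfrac32,\qquad\|\lambda\|\le3m .$$

(c) *The subsequent steps.* We claim that, after $\ell\le N-1$ further steps among the first $k$,

$$\theta_{j_0+\ell}<y\le\frac32+\frac\ell{2N},\qquad\|\lambda\|\le\Lambda_\ell m,\qquad\text{where }\Lambda_\ell:=3\cdot100^\ell .\tag{13}$$

The case $\ell=0$ was shown in (b). In this part, all $O$-constants depend only on $N$ and $j_0$.

Assume (13) for some $\ell$. Since $\varepsilon\le m^2$ by (12), we have $|G_y(x)|\le3\Lambda_\ell m^2$. For small $m$, this gives $|G_y(x)|\le y/2$, and we also have $\|x\|\le3$. By (9) and Lemma 2.3 (a),

$$\Phi_y(x)=O(m^2),\qquad\|\Phi(x)\|\le14\Lambda_\ell m .$$

By (ii), the next step falls into one of two cases.

*Case 1: Gradient step, or Newton step with $\mu\ge\nu'$.* Here $\|d\|\le6\|\Phi(x)\|\le84\Lambda_\ell m$, which gives the next bound for $\lambda$. The component $d_y$ satisfies

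$$d_y=A_y\Phi_y(x)+(M^TB\Phi(x))_y\qquad\text{or}\qquad A_yd_y=\Phi_y(x)-B_y(Md)_y,$$

respectively, with $A_y\ge\frac56$ in the second formula. The row and the column of $M$ belonging to $y$ have norm at most $2m$. Hence $d_y=O(m^2)$. For small $m$, we get $|d_y|\le\theta_{j_1}\le1/(2N)$, which gives the next bounds for $y$.

*Case 2: Newton step with $\mu\le\nu$.* Put $j:=j_0+\ell$. Lemma 4.1 gives $w_j\ge m_j^2/2$ and $D=O(m^4)$. For small $m$, we thus have $D\le m_{j_1}^2/4$ and

$$D+\sum_{i>j}w_i\le\frac{m_j^2}4+\frac{m_j^2}{15}\le w_j .$$

Let $Z:=\varepsilon/2+\sum_{i\le j}w_i$. The numerator in (10) is at least $\theta_jZ$, and the denominator is at most $2Z$. Therefore $\theta_j/2\le\hat y\le\frac32$, and also $\|\hat\lambda\|\le3m$. The next iterate is a convex combination of $x$ and $(\hat y,\hat\lambda)$, so it satisfies (13) with $\ell+1$.

(d) *The residual.* At $x=x^k$, we have $y>4\theta_{j_1}$ by (13), and $\min\{y,G_y(x)\}=G_y(x)$. Let $\beta:=\|\min\{x,G(x)\}\|_\infty$. By (9), $\lambda_i\ge m_i(y-\theta_i)_+-\beta$. Hence

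$$\beta\ge G_y(x)\ge-\varepsilon+3m_{j_1}^2\theta_{j_1}-\beta .$$

Since $\varepsilon\le m_{j_1}^2\theta_{j_1}$, we obtain $\beta\ge m_{j_1}^2\theta_{j_1}$. Lemma 2.3 (a) and (12) give the second inequality in (11). $\square$

Condition (ii) is removed by using more subproblems than the method has parameters.

**Theorem 4.3.** *For every $N$, there is a uniquely solvable monotone linear complementarity problem with $(F,x^0)\in\mathcal M(0)$ and $\|x^0\|\le2$ such that all admissible sequences starting at $x^0$ satisfy (7).*

**Proof.** To *replicate* a problem $Q$ times means to take the direct sum of $Q$ copies, each scaled by $Q^{-1/2}$. By Lemma 2.4, this preserves $\|x^0\|$, $\|x^0-x^*\|$ and the residual bounds of Lemma 3.1 and Proposition 4.2. It divides their thresholds for $\mu$ by $Q$ and leaves those for $t$ unchanged.

Let $K:=2N+1$ and $\tau_1:=\omega^3$. For $l=1,\dots,K$, take the problem of Proposition 4.2 with $\tau=\tau_l$, and let $\tau_{l+1}$ be the resulting $\tau'$. Scale each problem by $(2K)^{-1/2}$. Then replicate them one after another so that their thresholds $\nu_l<\nu_l'$ satisfy $\nu_{l+1}'\le\nu_l$. Finally, scale $(R,z^0)$ by $\frac14$ and replicate it until its threshold for $\mu$ is at most $\nu_K$.

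Let $(F,x^0)$ be the direct sum of these $K+1$ problems. Then $\|x^0-x^*\|^2\le\frac12+\frac14$ and $\|x^0\|^2\le\frac12+\frac{13}4$.

If none of the first $k$ steps is $(\nu_K,\omega^3)$-bold, the rotations have residual at least $\omega/4$. Otherwise, some step is $(\nu_l,\tau_l)$-bold for every $l$. The intervals $(\tau_{l+1},\tau_l)$ are pairwise disjoint, and so are the intervals $(\nu_l,\nu_l')$. Hence condition (ii) fails for at most $2N$ indices $l$. For a remaining index, the residual is at least $(2K)^{-1/2}\ge1/(40\sqrt N)$. $\square$

## 5 Algorithm

We now look for an admissible method which attains the order $N^{-1/2}$. The rules of [11] do not have this property.

**Example 5.1.** Let $n=1$, $x^0:=H\ge1$ and $F(x):=\psi(x-H)-\frac18$, where $\psi(0)=0$ and $\psi'(s)=\min\{(s-\frac12)_+,1\}$. Then $x^*=H+1$ and $(F,x^0)\in\mathcal M(1)$.

Consider Algorithm 4.1 of [11] with any fixed parameters and zero termination tolerance. It keeps $\mu_k\le\|\Phi(x^0)\|^2$. Its descent test accepts a Newton direction only if $\rho\|d\|^p\le\|\Phi(x^k)\|^2$, where $\rho>0$ and $p>2$ are constants of that algorithm.

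On $[H,H+\frac12]$, we have $\frac18\le\Phi\le\frac14$ and $0<V=A\le H^{-2}$ by Lemma 2.3 (c). For large $H$, the Newton direction is therefore rejected, and a gradient step moves to the right by at most $1/(4H^2)$. The residual remains at least $\frac18$ for all $k\le2H^2$. As $H$ is arbitrary, the algorithm has no uniform rate on $\mathcal M(1)$. $\square$

The method we analyze has no gradient steps and no parameter updates.

**Algorithm 5.2.** *(Jacobian Smoothing with Constant Parameters)*

*(S.0) Select $x^0\in\mathbb R^n$, $t\in(0,1]$ and $\mu>0$ with $\Phi_\mu(x^0)>0$. Let $k:=0$.*

*(S.1) Compute $d^k$ from $\Phi_\mu'(x^k)d^k=-\Phi(x^k)$.*

*(S.2) Let $x^{k+1}:=x^k+td^k$, increase $k$ by one, and go to (S.1).*

For monotone $F$, Step (S.1) is well-defined by Lemma 2.3 (d). The condition $\Phi_\mu(x^0)>0$ holds for every $\mu>0$ if $x^0=0$, and for all large $\mu$ if $x^0$ is arbitrary.

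As $\mu\to\infty$, the direction tends to $(I+F'(x))^{-1}\Phi(x)$. For affine $F$, this is a Fischer-Burmeister analogue of a direction used by He [9] and by Solodov and Tseng [13], whose methods decrease a weighted distance to the solution set. For finite $\mu$, the appropriate distance is generated by

$$h(u):=\sum_{i=1}^n\Big(\frac{u_i^2}4-\mu\log u_i\Big),\qquad u>0 .$$

Logarithmic-quadratic kernels were used in proximal methods by Auslender, Teboulle and Ben-Tiba [2]. Here the kernel is applied to the values of $\Phi_\mu$ and serves only for the analysis.

Let $x^*$ be a solution. Then $u^*:=\Phi_\mu(x^*)$ is positive. On the open set $\Omega:=\{x\mid\Phi_\mu(x)>0\}$, define

$$\Theta(x):=h(u)-h(u^*)-\nabla h(u^*)^T(u-u^*),\qquad u:=\Phi_\mu(x).$$

**Lemma 5.3.** *Let $F$ be monotone, $\mu>0$ and $x\in\Omega$, and let $\Phi_\mu'(x)d=-\Phi(x)$. Then*

$$\nabla\Theta(x)^Td=-\big(\nabla h(u)-\nabla h(u^*)\big)^T\Phi(x)\le-\tfrac25\|\Phi(x)\|^2 .$$

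**Proof.** The equality follows from the chain rule. For the inequality, fix an index $i$ and omit it from $u,u^*,r,\varrho$. Write $(a,b):=(x_i,F_i(x))$, $(a^*,b^*):=(x_i^*,F_i(x^*))$, $f:=\varphi(a,b)$ and $h'(u):=u/2-\mu/u$.

Squaring $u+a+b=\varrho$ gives

$$-h'(u)=\frac\mu u-\frac u2=a+b+\frac{ab}u .\tag{14}$$

Squaring $f+a+b=r$ gives

$$ab=-(a+b)f-\tfrac12f^2=-\tfrac12f\,(a+b+r).$$

From these identities, we obtain

$$h'(u)f=ab+\frac{f^2}2+\frac{f^2(a+b+r)}{2u}=ab+\frac{\varrho+r}{2u}f^2 .$$

Since $r\le\varrho$, we have $u\le\varrho+\sqrt2\,r\le\frac54(\varrho+r)$. Hence $h'(u)f\ge ab+\frac25f^2$.

At the solution, (14) reads $-h'(u^*)=a^*+b^*$. As $f\ge-a$, $f\ge-b$ and $a^*,b^*\ge0$, we get $-h'(u^*)f\ge-a^*b-b^*a$. Using $a^*b^*=0$, we arrive at

$$\big(h'(u)-h'(u^*)\big)f\ge(a-a^*)(b-b^*)+\tfrac25f^2 .$$

Summation over $i$ and the monotonicity of $F$ complete the proof. $\square$

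## 6 Global Convergence

Our first result holds for every smoothing parameter allowed in Step (S.0). It requires neither strict feasibility nor bounded level sets of $\Psi$, and the solutions need not be isolated.

**Theorem 6.1.** *Let $F$ be monotone with a locally Lipschitzian Jacobian, and let NCP($F$) be solvable. Let $\mu>0$ and $\Phi_\mu(x^0)>0$. Then there is a $\bar t\in(0,1]$, depending on $F$, $x^0$ and $\mu$, such that for each $t\in(0,\bar t\,]$ the sequence generated by Algorithm 5.2 converges to a solution, and*

$$\sum_{k=0}^\infty\|\Phi(x^k)\|^2\le\frac{5\,\Theta(x^0)}t .$$

**Proof.** (a) We first show that $\mathcal L:=\{x\in\Omega\mid\Theta(x)\le\Theta(x^0)\}$ is compact. This set is the preimage under $\Phi_\mu$ of a compact subset of the open positive orthant, so it is closed.

Let $x\in\mathcal L$ and $u=\Phi_\mu(x)$. The definition of $\varphi_\mu$ gives $x>-u$ and $F(x)>-u$. By monotonicity,

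$$x^TF(x)\ge(x^*)^TF(x)+F(x^*)^Tx\ge-(x^*+F(x^*))^Tu .$$

Multiplying (14) by $u_i$ and summing, we obtain

$$u^T(x+F(x))\le n\mu+(x^*+F(x^*))^Tu .$$

On $\mathcal L$, the $u_i$ are bounded above and bounded away from zero, while $x$ and $F(x)$ are bounded below. Hence $\mathcal L$ is bounded.

(b) By compactness, $\|d\|\le C\|\Phi(x)\|$ on $\mathcal L$ for some $C$. Moreover, $\nabla\Theta$ is Lipschitzian on a compact neighbourhood $\mathcal L'\subseteq\Omega$ of $\mathcal L$. Lemma 5.3 thus provides a $\bar t\in(0,1]$ such that, for $x\in\mathcal L$ and $t\le\bar t$, the segment from $x$ to $x+td$ lies in $\mathcal L'$ and

$$\Theta(x+td)\le\Theta(x)-\tfrac t5\|\Phi(x)\|^2 .$$

Therefore $\{x^k\}\subseteq\mathcal L$, the stated sum bound holds, and all accumulation points are solutions.

(c) Let $\bar x$ be an accumulation point, and define $\bar\Theta$ like $\Theta$, with $\bar x$ in place of $x^*$. Its gradient is also Lipschitzian on $\mathcal L'$. By Lemma 5.3,

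$$\bar\Theta(x^{k+1})\le\bar\Theta(x^k)+C'\|\Phi(x^k)\|^2$$

for some $C'$. The last terms are summable, so $\{\bar\Theta(x^k)\}$ converges, and its limit is $\bar\Theta(\bar x)=0$. Every accumulation point $\tilde x$ thus satisfies $\Phi_\mu(\tilde x)=\Phi_\mu(\bar x)$. Since both points are solutions, (14) gives $\tilde x+F(\tilde x)=\bar x+F(\bar x)$. Monotonicity yields $\tilde x=\bar x$. $\square$

For large $\mu$, all constants can be made independent of the problem and of its dimension.

**Theorem 6.2.** *Let $(F,x^0)\in\mathcal M(1)$, and run Algorithm 5.2 with*

$$t:=\frac1{100},\qquad\mu\ge50\Big(30+\max_i\sqrt{(x_i^0)^2+F_i(x^0)^2}\Big)^2 .$$

*Then $\sum_{k=0}^\infty\|\Phi(x^k)\|^2\le61^2$.*

**Proof.** On the ball $\mathcal B:=\{x\mid\|x-x^*\|\le9\}$, each $r_i$ differs from its value at $x^0$ by at most $10\sqrt5$. Hence $r_i\le\sqrt{2\mu}/10$ there. It follows that

$$|A_i-1|\le0.1,\qquad|B_i-1|\le0.1,\qquad u_i\ge0.85\sqrt{2\mu}.$$

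In particular, $\mathcal B\subseteq\Omega$ and $\|V-I-F'(x)\|\le0.3$. Thus $w^TVw\ge0.7\|w\|^2$ for all $w$, and $\|V\|\le3.3$. For $x,\tilde x\in\mathcal B$, this gives

$$0.7\|x-\tilde x\|\le\|\Phi_\mu(x)-\Phi_\mu(\tilde x)\|\le3.3\|x-\tilde x\|,\qquad\|d\|\le\|\Phi(x)\|/0.7 .\tag{15}$$

On the convex set $\{u\mid u\ge0.85\sqrt{2\mu}\,\mathbf 1\}$, the eigenvalues of $\nabla^2h$ lie in $[0.5,1.2]$. Therefore

$$0.25\|u-u^*\|^2\le\Theta(x)\le0.6\|u-u^*\|^2\qquad(x\in\mathcal B),$$

and in particular $\Theta(x^0)\le7$.

Suppose that $x\in\mathcal B$ and $\Theta(x)\le7$. Then $\|u-u^*\|\le5.3$ and $\|x-x^*\|\le7.6$. By Lemma 2.3 (b) and (15), the step $\delta:=td$ has norm at most $0.66$. Hence $x+\delta\in\mathcal B$.

Write $\Phi_\mu(x+\delta)=u-t\Phi(x)+\zeta$. We expand each $\varphi_\mu$ using (5) and $\sqrt{2\mu}\ge300$, and obtain

$$\|\zeta\|\le\frac{\|\delta\|^2+\|F(x+\delta)-F(x)\|^2}{600}+1.1\,\|F(x+\delta)-F(x)-F'(x)\delta\|\le0.56\|\delta\|^2 .$$

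Lemma 5.3, the bound on $\nabla^2h$ and (15) now yield

$$\begin{aligned}\Theta(x+\delta)&\le\Theta(x)-0.4\,t\|\Phi(x)\|^2+1.2\cdot5.3\,\|\zeta\|+0.6\cdot3.3^2\|\delta\|^2\\&\le\Theta(x)-(0.4\,t-21\,t^2)\|\Phi(x)\|^2\\&=\Theta(x)-0.0019\,\|\Phi(x)\|^2 .\end{aligned}$$

By induction, this inequality holds at every iterate. Summation gives the assertion, since $7/0.0019<61^2$. $\square$

Theorems 4.3 and 6.2 together determine the best possible rate. The case $L=1$ of the following statement is (2).

**Corollary 6.3.** *For every $L\in[0,1]$ and every $N$,*

$$\frac1{40\sqrt N}\ \le\ \sup_{(F,x^0)\in\mathcal M(L)}\ \ \inf_{\{x^k\}\text{ admissible}}\ \ \min_{0\le k\le N}\|\Phi(x^k)\|\ \le\ \frac{61}{\sqrt N}.$$

*For $L>0$, Theorem 3.5 shows that this remains true if the supremum is restricted to dimension $N+3$.*

## 7 Final Remarks

On the classes $\mathcal M(L)$ with $L\le1$, the search directions of Kanzow and Pieper admit the dimension-free rate $N^{-1/2}$, and no rule for the smoothing parameter, the damping factor or the gradient steps gives a better one. The lower bound applies all the more to the general problems of [11]. It concerns the worst case and is compatible with the good numerical behaviour reported there.

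Theorem 6.1 relies on monotonicity, and constant parameters can be unstable already for $P$-matrices. Let $\Pi$ be a cyclic permutation matrix of order three, and let $F(x)=M(x-\mathbf 1)$ with the $P$-matrix $M=\varepsilon(I+3\Pi)$. At the solution $\mathbf 1$, the iteration map of Algorithm 5.2 has the Jacobian $I-t(\Delta I+M)^{-1}M$, where $\Delta=1-(1+2\mu)^{-1/2}$. The matrix $M$ has an eigenvalue $z$ with $\operatorname{Re}z=-\varepsilon/2$ and $|z|^2=7\varepsilon^2$. If $0<\varepsilon<\Delta/14$, then $z/(\Delta+z)$ has negative real part, so the solution is an unstable fixed point for every $t>0$.

Our lower bounds use one scalar smoothing parameter, stepsizes of at most one, and the unsmoothed right-hand side in (1). They do not cover componentwise parameters, longer steps, or further directions such as anchoring or path-following steps. A better dimension-free rate requires some change of this kind. We have not estimated the dimension in Theorem 4.3, and we leave open whether a linear example exists whose dimension is polynomial in $N$.
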